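# A Short Proof of the $(1-e^{-2})/2$ Guarantee for Byte Pair Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Byte Pair Encoding (BPE) shortens a string by repeatedly merging an adjacent pair with the most non-overlapping occurrences. A recent thesis shows that BPE collects at least $(1-e^{-2})/2\approx 0.43$ of the optimal utility on inputs made of length-4 blocks separated by unique delimiters. Baliga, Xie, and Byju prove the same guarantee for all strings by comparing BPE with an auxiliary "shadow" run.

We give simpler proofs of both results. For length-4 blocks, a one-paragraph count leads directly to the usual greedy recurrence. For arbitrary strings, we give each letter a score of $-1$, $0$, or $1$, and two short lemmas about this score replace the shadow construction.

For completeness, we also prove the known matching upper bound. All proofs are self-contained.

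# Chapter 1. Introduction

## 1.1 Motivation

BPE began as a compression method [3] and is now a standard way to build vocabularies for language models [6]. Its greedy choices can be costly: merging the middle of $abcd$ saves one symbol but destroys both outer pairs. This suggests that each symbol saved by BPE should account for at most two symbols saved by an optimal solution, and that the rest of the optimum should remain visible as frequent pairs.

The difficulty is that optimal merges depend on one another, and that BPE may split different copies of the same word in different ways. Our goal is to make the two-for-one accounting rigorous with as little machinery as possible.

## 1.2 Preliminaries

Let $S$ be a nonempty string. We call its symbols *letters*. It has $|S|+1$ *gaps*: one between each two consecutive letters and one at each end.

**Definition 1.1 (Tokens and cuts).** A *tokenization* divides $S$ into consecutive pieces, called *tokens*, each represented by one symbol. A gap is a *cut* if a token begins or ends there. Initially every letter is a token.

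## 1.3 Problem Definition

**Definition 1.2 (Merge step).** A *merge step* chooses a pair of symbols $(x,y)$ and a fresh symbol $z$. It scans the tokens from left to right and replaces each occurrence of $xy$ that it meets by $z$, so that $xxx$ becomes $zx$ when $x=y$. Each individual *replacement* joins two tokens, called its *halves*, and erases one cut.

**Utility.** The utility of a step is its number of replacements. This equals the largest number of disjoint occurrences of $xy$. Indeed, occurrences can overlap only when $x=y$, and the scan makes $\lfloor \ell/2\rfloor$ replacements in a run of $\ell$ copies of $x$.

**BPE and OPT.** BPE always performs a step of maximum utility, with ties broken arbitrarily. Once a single token remains, further steps have utility $0$. We write $\mathrm{BPE}(S,m)$ for the total utility of its first $m$ steps, and $\mathrm{OPT}(S,m)$ for the largest total utility of a sequence of at most $m$ steps.

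**Block inputs.** A *block input* consists of length-4 substrings, called *blocks*, separated by delimiter letters that each occur only once in $S$.

## 1.4 Related Work

Zouhar et al. [8] formulated BPE as an optimization problem and gave a guarantee depending on a curvature parameter. Kozma and Voderholzer [4] proved a guarantee of $1/3$ on all strings. The extended version of their paper also gives upper bounds of $1/2$ and $(1-e^{-2})/2$ on the worst-case ratio.

Our starting point is the thesis [7]. Its Theorem 2.1 is an upper bound of $1/2+\varepsilon$. Its main positive result, Theorem 3.9, is the guarantee $(1-e^{-2})/2$ on block inputs. That proof reorders the optimum into two phases. It handles the first by tracking prerequisites among merges, and the second by aligning and deleting steps common to both solutions. As reported in [1], Yang obtained the same constant against optima whose tokens have at most three letters, together with a matching family of inputs.

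The closest work is that of Baliga, Xie, and Byju [1], who prove the guarantee for all strings. We use their central inequality, (3.1) below, and their strategy of finding one BPE pair inside many replacements of an optimal step. To find these pairs, they construct a shadow run that replays only the merges of two letters. They bound the number of single letters of the shadow absorbed by the real run, describe the shadow as a greedy matching, prove that this matching is rigid on certain windows, and count those windows [1, Lemmas 7–10]. Our Lemmas 3.4 and 3.5 replace this entire construction.

Two other ingredients are also known. The locality property in Observation 3.1 appears in [1, Lemma 5]; see also Berglund and van der Merwe [2, Lemma 2]. The closing recurrence is used in both [1] and [7] and follows the classical analysis of greedy maximization [5]. We prove both below.

## 1.5 Main Results

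The bounds are known. Our contribution is the simpler proof of the lower bound.

**Upper bound.** For every $\varepsilon>0$, there are a block input and a budget on which BPE has ratio at most $(1-e^{-2})/2+\varepsilon$ (Theorem 2.1). This implies the upper bound of [7].

**Lower bound.** For every string, budget, and tie-breaking rule, BPE as defined in Section 1.3 collects at least $(1-e^{-2})/2$ of the optimal utility (Theorem 3.6). This contains [7, Theorem 3.9].

# Chapter 2. Upper Bound on the Approximation Factor

This chapter shows that the constant cannot be improved, even on block inputs. The bound, and the idea of drawing BPE to the middle of each block, are due to Kozma and Voderholzer [4]. The idea also appears in [1, 7]. Chapter 3 does not depend on this chapter.

**Theorem 2.1.** *For every $\varepsilon>0$, there are a block input $S$ and a budget $m$ such that, under any tie-breaking rule,*
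$$\frac{\mathrm{BPE}(S,m)}{\mathrm{OPT}(S,m)}\le\frac{1-e^{-2}}2+\varepsilon .$$

*Proof.*

**Construction.** Let $M\ge17$ be an integer, and put $L=M^2$ and $\theta=1-1/M$. For $0\le r<L$, the number $w_r=M^L\theta^r$ is a positive integer. For each such $r$, each $j\in\mathbb Z_L$, and each $s\in\{1,\dots,M\}$, include $w_r$ copies of the block
$$a_s\,b_j\,c_{j+r}\,d_s .$$
Differently named letters are distinct. Call $r$ the *level* of this block and of its middle pair. Set $m=2LM$.

**Behavior of BPE.** We claim that BPE merges the middle pairs level by level. Suppose it has done so up to now, and let $r<2M$ be the lowest unfinished level. An unmerged middle pair of level $r$ has utility $Mw_r$. Every other pair has smaller utility:

- A middle pair of higher level has utility at most $M\theta w_r$.
- An outer pair $a_sb_j$ or $c_jd_s$ has utility at most $w_r+\dots+w_{L-1}<Mw_r$.
- A pair containing a merged token or a delimiter has utility at most $w_0$. This is less than $Mw_r$, since $\theta^r\ge\theta^{2M}\ge1/16$.

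Each level takes $L$ steps, so BPE spends its budget on the first $2M$ levels and collects $LM\sum_{r<2M}w_r$.

**Behavior of the optimal solution.** Merging the $2LM$ outer pairs makes two replacements in every block. Hence $\mathrm{OPT}(S,m)\ge 2LM\sum_{r<L}w_r$.

**Approximation ratio.** The ratio is at most
$$\frac{1-\theta^{2M}}{2\,(1-\theta^{M^2})},$$
which tends to $(1-e^{-2})/2$ as $M\to\infty$. ∎

# Chapter 3. Lower Bound on the Approximation Factor

Fix $S$, $m$, and an optimal merge sequence, and write $\mathrm{OPT}=\mathrm{OPT}(S,m)$. Stop BPE after any number of steps. Let $B$ be the utility it has collected and $u$ the utility of its next step. Thus no pair of adjacent BPE tokens has more than $u$ disjoint occurrences. We will show that
$$\mathrm{OPT}\le 2B+mu. \tag{3.1}$$

The plan is to set aside at most $2B$ optimal replacements so that, within each optimal step, the remaining ones all contain the same pair of BPE tokens. Section 3.1 does this for block inputs. Section 3.2 does it independently for all strings. Section 3.3 derives the guarantee, so a reader who wants only the theorem of [7] may skip Section 3.2.

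Throughout, *cut* means a cut of BPE's current tokenization.

**Observation 3.1.** *If two copies of a word in $S$ both begin and end at cuts, then BPE has split them into the same tokens.*

*Proof.* Erased cuts never return, so no replacement has crossed an end of either copy. Each scan has therefore acted on each copy exactly as it would on that copy alone. The copies start out equal, so they remain equal after every step. ∎

## 3.1 Length-4 blocks

**Lemma 3.2.** *Inequality (3.1) holds on block inputs.*

*Proof.* If $u=0$, then $B=|S|-1\ge\mathrm{OPT}$, so assume $u\ge1$. If an earlier BPE step had utility $1$, it suffices to prove (3.1) just before the first such step, when neither $B$ nor $u$ was larger. We may therefore assume that BPE has not merged any delimiter.

In each block where BPE has made a replacement, set aside the optimal replacements that create tokens of length 2 or 3 inside the block. There are at most two of these. If BPE has merged the block completely, using three replacements, also set aside any optimal replacement that creates the whole block. In total, we have set aside at most $2B$ replacements. Now consider the remaining replacements of one optimal step.

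- If the new token contains a delimiter, there is at most one of them.
- Otherwise, if it has length 2 or 3, they lie in blocks untouched by BPE. They therefore all begin with the same two BPE tokens.
- Otherwise, they are equal blocks that BPE has not merged completely. By Observation 3.1, they again all begin with the same two BPE tokens.

The replacements of one step are disjoint, so at most $u$ remain in each of the at most $m$ steps. ∎

## 3.2 Arbitrary strings

For general inputs, a score tells us which replacements to keep.

**Definition 3.3 (Score).** The *score* of a letter of $S$ is the number of cuts among its two neighboring gaps, minus one. The score $\sigma(T)$ of an interval $T$ of $S$ is the sum of the scores of its letters. A replacement of the optimal sequence is *good* if both of its halves have score at least $1$.

Scores depend only on the stopped BPE run and stay fixed as the optimal sequence proceeds. With no cuts erased, every letter would score $1$. Each of the $B$ erased cuts lowers the scores of two letters by one, so
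$$\sigma(S)=|S|-2B .$$

**Example.** If BPE has split $abcd$ as $a\,[bc]\,d$, the scores are $1,0,0,1$. Suppose the optimum forms $ab$ and $cd$ and then joins them. Only the last of these three replacements is good, and only it contains two whole BPE tokens.

**Lemma 3.4.** *At least $\mathrm{OPT}-2B$ replacements are good.*

*Proof.* Run the optimal sequence and follow the quantity
$$\Phi=\sum_T\max\{\sigma(T)-1,\;0\},$$
where $T$ ranges over its current tokens. Initially $\Phi=0$, since every letter scores at most $1$.

A good replacement raises $\Phi$ by exactly $1$. In any other replacement, one half has score at most $0$. The new token then scores no more than the other half, so $\Phi$ does not increase.

At the end there are $|S|-\mathrm{OPT}$ tokens, and hence
$$\Phi\ \ge\ \sigma(S)-(|S|-\mathrm{OPT})\ =\ \mathrm{OPT}-2B. \qquad ∎$$

**Lemma 3.5.** *Each optimal step makes at most $u$ good replacements.*

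*Proof.* The replacements of the step occupy disjoint copies of one word. Number the gaps of each copy $0,\dots,q$. The two halves meet at the same gap $p$ in every copy, where $0<p<q$.

Compare any two good copies, not necessarily distinct. Let $\varphi_j$ be $1$, $0$, or $-1$ according as gap $j$ is a cut in both, exactly one, or neither. Call $j$ *shared* if $\varphi_j=1$. The scores of the $j$-th letter in the two copies add up to $\varphi_{j-1}+\varphi_j$. Summing over each half gives
$$\varphi_0+2\sum_{0<j<p}\varphi_j+\varphi_p\ \ge\ 2,
\qquad
\varphi_p+2\sum_{p<j<q}\varphi_j+\varphi_q\ \ge\ 2 .$$

Since $\varphi_p\le1$, there are shared gaps on both sides of $p$. Let $a<p$ be the first shared gap and $b>p$ the last. By Observation 3.1, the two copies have the same BPE tokens between $a$ and $b$. In particular, $\varphi_p=\pm1$.

If $\varphi_p=1$, then $p$ is shared. If $\varphi_p=-1$, the gaps before $p$ contribute at least $3$ to the first inequality. Each contributes at most $2$, so at least two of them are shared. In either case, the last cut $c\le p$ is the same in both copies and satisfies $a<c<b$. The two BPE tokens meeting at $c$ therefore lie between $a$ and $b$, and they are the same in both copies.

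Thus every good copy contains the two BPE tokens that meet at its last cut at or before $p$, and this pair is the same for all good copies. The copies are disjoint, so there are at most $u$ of them. ∎

Summing Lemma 3.5 over the optimal steps and applying Lemma 3.4 gives $\mathrm{OPT}-2B\le mu$. This proves (3.1) for every string.

## 3.3 The approximation guarantee

**Theorem 3.6.** *For every string $S$, every budget $m\ge1$, and every tie-breaking rule,*
$$\mathrm{BPE}(S,m)\ \ge\ \frac{1-(1-2/m)^m}{2}\,\mathrm{OPT}(S,m)\ \ge\ \frac{1-e^{-2}}{2}\,\mathrm{OPT}(S,m).$$

*Proof.* For $m=1$, BPE is optimal and both inequalities hold. Let $m\ge2$, and put $D_i=\mathrm{OPT}-2\,\mathrm{BPE}(S,i)$, so that $D_0=\mathrm{OPT}$. By (3.1), step $i+1$ of BPE has utility at least $D_i/m$. Hence $D_{i+1}\le(1-2/m)D_i$. Since $1-2/m\ge0$, iterating gives
$$\mathrm{OPT}-2\,\mathrm{BPE}(S,m)=D_m\le(1-2/m)^m\,\mathrm{OPT}\le e^{-2}\,\mathrm{OPT}. \qquad ∎$$

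**Remark 3.7.** We never used that an optimal step replaces every occurrence of its pair. Theorem 3.6 therefore also holds against the stronger optimum of [1, 4], in which each step may replace any set of disjoint occurrences of one pair.

# Chapter 4. Conclusion and open questions

The guarantee $(1-e^{-2})/2$ follows from one count at a fixed moment of the BPE run. On block inputs, the count can be made block by block. On arbitrary strings, the score shows that all but at most $2B$ optimal replacements have many cuts in both halves. Two such copies of a word must share cuts, and locality then gives them a common pair.

Two natural questions lie beyond this argument. The exact worst-case ratio is open when pairs are ranked by overlapping counts [1], and it would be interesting to know whether a modified score helps there. The models proposed in [7] for uniformly random strings are conjectural, and our worst-case analysis does not address them.
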